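# Rigid Bell-Channels: A Classification, and its Exact and Robust Relation to Quantum Self-Testing

Claude

*Autonomous unpublished manuscript*

### Abstract

Houghton-Larsen related quantum self-testing to *rigidity*, the existence of a strongest classically bound causal dilation of a behaviour. His theorem concerns two parties and a projective reference strategy with a pure state of locally full rank. It is exact only, and its operational condition carries a non-operational side clause, which he conjectured to be superfluous.

We classify the rigid behaviours of finite-dimensional tensor-product strategies, for any number of parties and with no assumption of purity, rank, projectivity or extremality. A behaviour is rigid if and only if one fixed strategy can be extracted by local channels from all of its realisations. There is a unique canonical such strategy. Its state is a classical mixture of pure states, and the face of the quantum set generated by the behaviour is a simplex.

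This settles the conjecture. Self-testing among projective strategies is equivalent to rigidity without acausal side-information, together with one further condition: no party has two non-projective canonical measurements. That condition can fail.

The correspondence is also robust. For a rigid behaviour, the error of causal derivation and the error of local extraction agree up to factors that depend only on the behaviour. If the canonical strategy is pure and projective, both agree in the same sense with the usual self-testing error of projective strategies.

## §1. Introduction and Outline.

Suppose that $n$ separated devices display an input-output behaviour $P$. Quantum self-testing [MY04, MYS12] asks whether $P$ determines the state and measurements inside the devices. The thesis [HL21] asks what the *environment* of the devices can learn, and when. Each strategy defines a causally structured dilation of $P$, and $P$ is *rigid* if one of these dilations can reproduce all the others by operations in the environment.

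The main result of [HL21] (Theorem 5.2.16 and Corollary 5.2.20) links the two questions. Let $n=2$, and let $\tilde S$ be a projective strategy whose state is pure and has locally full rank. Then $P$ self-tests $\tilde S$ if and only if

- $P$ is rigid,
- some complete dilation has no acausal side-information, and
- the dilation of $\tilde S$ is a smallest representative of its equivalence class under local derivability.

Three matters are left open there. The first is what rigidity means when there *is* acausal side-information. The second is whether the last clause can be dropped (Conjecture 5.2.22). The third is whether any of this survives approximation. We answer all three, for finite-dimensional tensor-product strategies and classically bound dilations.

**A Duality.** In Section 1 we show that the environment of $S'$ can reproduce that of $S$ precisely when the devices can extract $S'$ from $S$ with the help of an auxiliary entangled state (Theorem 1.4). This holds approximately too, with constants depending only on $n$.

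**The Classification.** In Section 2 we show that the auxiliary state is unnecessary when $P$ is rigid. The main step is to replace the measurements of a complete strategy by their injective envelopes, after which only one state in the measurement algebra gives $P$. Since transposition is not completely positive, that state must be a classical mixture of pure states (Theorem 2.3).

**The Bridge to Self-Testing.** In Section 3 we determine exactly when a rigid behaviour is a conventional self-test (Theorem 3.2). The conjecture holds whenever $P$ has a projective strategy of locally full rank, and it is false in general.

**The Metric Aspect.** In Section 4 we remove the auxiliary state in the approximate setting, one party at a time. The loss is linear and does not depend on the dimension of the untrusted strategy (Theorems 4.2 and 4.3).

## §2. Comparison to Existing Literature.

**Operational Self-Testing.** Christandl, Houghton-Larsen and Mančinska [CHM22] develop [HL21] into three notions of self-testing, based on local, local assisted and causal simulation. Each notion implies the next, and the last is rigidity. They also relate assisted simulation to the extractability of measurements, which is a precursor of Theorem 1.4. We know of no earlier converse to these implications, and of no earlier classification of the rigid behaviours.

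**Lifting Assumptions.** Paddock, Slofstra, Zhao and Zhou [PSZZ24] characterise bipartite self-testing of extremal behaviours by uniqueness of a state on a universal $C^*$-algebra, for closed classes of strategies that contain a full-rank one. Baptista et al. [BCK+25] lift the usual assumptions when the reference strategy is full-rank and projective. They also give a behaviour, built from CHSH and one trine measurement, that has no such strategy. Chen [Che26] shows that full rank and projectivity cannot be assumed simultaneously.

The bipartite case of Corollary 3.3 is close to these works, and Example 3.4 is a modification of the example in [BCK+25]. Our results also cover non-extremal behaviours, non-projective canonical measurements and any number of parties. Crann, Todorov and Turowska [CTT25] connect self-testing to $C^*$-envelopes of universal operator systems, whereas we use the envelope of a single strategy.

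**Robustness.** Chen and Zhao [CZ26] show that an exact self-test need not be robust. Accordingly, Section 4 compares errors with each other. It does not claim that they are small for behaviours close to $P$.

**Borrowed Ideas.** Extraction by local channels is standard for states [BLM+09] and for measurements [Kan17], and a version for mixed states with shared randomness appears in [SFK+23]. That transposition obstructs self-testing is well known [MM11]. Injective envelopes are due to Hamana [Ham79].

## §3. Contributions.

1. A classification of the rigid behaviours, including uniqueness of the canonical strategy and the structure of its state (Theorem 2.3).
2. A resolution of [HL21, Conjecture 5.2.22], with the exact correction that it needs (Theorem 3.2 and Example 3.4).
3. A robust version of the correspondence, with linear and dimension-free bounds (Theorems 4.2 and 4.3).
4. Answers to [HL21, Open Problems 5.2.21 and 5.2.23] (Examples 3.5 and 2.5).

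## 1 Derivability and Extraction

### 1.1 Strategies and Their Dilations

All Hilbert spaces are finite-dimensional. We suppress identity factors. We use the same letter for a unit vector and its state, and for an isometry and its channel. The adjoint of a channel $\Lambda$ is written $\Lambda^*$, and *ucp* means unital and completely positive.

Party $i\in\{1,\dots,n\}$ has finite input and output sets $X_i$ and $Y_i$, and we put $X=\prod_iX_i$ and $Y=\prod_iY_i$. A *strategy* $S=(\varrho,E)$ consists of a state $\varrho$ on $\bigotimes_i\mathcal H_i$ and POVMs $E_i^x=(E_i^x(y))_{y\in Y_i}$ on $\mathcal H_i$, for $x\in X_i$. Its *behaviour* is
$$P^x(y)=\operatorname{tr}\Big[\varrho\bigotimes_iE_i^{x_i}(y_i)\Big].$$
The behaviours form a convex set $\mathcal Q$.

We call $S$ *pure* if $\varrho$ is pure, *projective* if all its POVMs are projective, and *full* if all marginals $\varrho_i$ are invertible. Compressing each $E_i^x(y)$ to $\operatorname{supp}\varrho_i$ gives a full strategy, the *restriction* of $S$.

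Fix a purification $\psi\in\mathcal H_0\otimes\bigotimes_i\mathcal H_i$ of $\varrho$. Put $\mathcal E_i=\mathbb C^{X_i}\otimes\mathbb C^{Y_i}\otimes\mathcal H_i$, and define isometries $\Sigma_i^x:\mathcal H_i\to\mathbb C^{Y_i}\otimes\mathcal E_i$ by
$$\Sigma_i^xv=\sum_y|y\rangle\otimes\big(|x\rangle\otimes|y\rangle\otimes E_i^x(y)^{1/2}v\big).$$
The *causal Stinespring dilation* of $S$ is the isometry $\hat S:|x\rangle\mapsto(\bigotimes_i\Sigma_i^{x_i})\psi$. The environment receives $\mathcal H_0$ before any input is given, and it receives $\mathcal E_i$ after party $i$ has its input.

**Definition 1.1** (Derivability and Rigidity.) A *derivation* from $S'$ towards $S$ consists of an isometry $\Phi:\mathcal H_0'\to\mathcal H_0\otimes\bigotimes_i\mathcal G_i$ and channels $\Gamma_i$ from $\mathcal E_i'\otimes\mathcal G_i$ to $\mathcal E_i$. It *yields* the channel $(\bigotimes_i\Gamma_i)\circ\Phi\circ\hat S'$. We write $S'\trianglerighteq S$ if some derivation yields $\hat S$.

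A strategy with behaviour $P$ is *complete* if it is $\trianglerighteq$ every strategy with behaviour $P$. The behaviour $P$ is *rigid* if it has a complete strategy.

The relation $\trianglerighteq$ is a pre-order. By [HL21, Theorem 5.1.1 and Proposition 5.2.12], Definition 1.1 is rigidity relative to classically bound dilations in the sense of that work. Those results are written for $n=2$, and for other $n$ we take the above as the definition.

### 1.2 Distances and Extractions

The *Bures distance* $\beta(\sigma,\tau)$ between two states is the least norm distance between purifications of them. Between two channels, it is the infimum of the operator-norm distances between Stinespring isometries with a common environment [KSW08]. For channels it lies within a factor $\sqrt2$ of the purified diamond-distance of [HL21]. We use the following standard facts.

- On states, $\beta$ is a metric that does not increase under channels, and $\|\sigma-\tau\|_1\le2\beta(\sigma,\tau)$.
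- If $N$ is a projection with $N\sigma=0$, then $\operatorname{tr}(N\tau)\le\beta(\sigma,\tau)^2$.
- (Uhlmann [Uhl76].) Let $u$ and $v$ purify $\sigma$ and $\tau$, and let the purifying space of $v$ be at least as large as that of $u$. Then $\|Uu-v\|=\beta(\sigma,\tau)$ for some isometry $U$ between the purifying spaces.

Let $\delta(S',S)$ be the infimum of the Bures distances from $\hat S$ to the channels yielded by derivations from $S'$.

Next, let $E$ and $F$ be POVMs on a system in state $\sigma$. Measure $E$ or $F$ on a purification of $\sigma$, and keep the outcome and the purifying system. Let $\beta_\sigma(E,F)$ be the Bures distance between the two resulting states. It vanishes exactly when $E$ and $F$ have the same compression to $\operatorname{supp}\sigma$. By monotonicity, it also bounds the corresponding distance for *every* extension of $\sigma$, pure or not.

**Definition 1.2** (Extraction.) An *assisted $\varepsilon$-extraction* of $S'$ from $S$ consists of a state $\omega$ on some $\bigotimes_i\mathcal R_i$ and channels $\Lambda_i$ from $\mathcal H_i\otimes\mathcal R_i$ to $\mathcal H_i'$ such that, for all $i$ and $x$,
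$$\beta\Big(\big(\textstyle\bigotimes_i\Lambda_i\big)(\varrho\otimes\omega),\,\varrho'\Big)\le\varepsilon,\qquad \beta_{\varrho_i\otimes\omega_i}\big(\Lambda_i^*(E_i'^{\,x}),\,E_i^x\otimes\mathbb 1\big)\le\varepsilon .$$
It is *unassisted* if every $\mathcal R_i$ is $\mathbb C$. We write $S\to S'$ if an unassisted $0$-extraction exists.

Thus $S\to S'$ says that local channels map $\varrho$ to $\varrho'$ and pull the measurements of $S'$ back to those of $S$, on the local supports. Such channels map $\operatorname{supp}\varrho_i$ into $\operatorname{supp}\varrho_i'$, so $\to$ is transitive. Every strategy has an extraction onto its restriction. A $0$-extraction, assisted or not, forces the two behaviours to be equal.

For a unit vector $\psi^{\rm res}\in\mathcal H_0\otimes\bigotimes_i\mathcal R_i$, we write $S\cong S'\otimes\psi^{\rm res}$ if $S'$ is pure and there are unitaries $U_i:\mathcal H_i\to\mathcal H_i'\otimes\mathcal R_i$ with
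$$\Big(\bigotimes_iU_i\Big)\psi=\psi'\otimes\psi^{\rm res},\qquad U_iE_i^x(y)U_i^*=E_i'^{\,x}(y)\otimes\mathbb 1 .$$

**Lemma 1.3** (Pure Targets.) *Let $S$ and $S'$ be full, with $S'$ pure. Then $S\to S'$ if and only if $S\cong S'\otimes\psi^{\rm res}$ for some $\psi^{\rm res}$.*

*Proof.* For 'if', apply $U_i$ and discard $\mathcal R_i$.

Conversely, let $U_i:\mathcal H_i\to\mathcal H_i'\otimes\mathcal R_i$ be Stinespring isometries of the extracting channels. The vector $(\bigotimes_iU_i)\psi$ has the pure marginal $\psi'$, so it equals $\psi'\otimes\psi^{\rm res}$ for some $\psi^{\rm res}$. Hence $U_i\varrho_iU_i^*=\varrho_i'\otimes\varrho_i^{\rm res}$. If we shrink $\mathcal R_i$ to $\operatorname{supp}\varrho_i^{\rm res}$, then $U_i$ becomes unitary. Finally, $U_i^*(E_i'^{\,x}(y)\otimes\mathbb 1)U_i=E_i^x(y)$ because $S$ is full. ∎

### 1.3 The Duality

**Theorem 1.4** (Derivability is Dual to Assisted Extraction.) *Let $S$ and $S'$ be any strategies in the same scenario.*

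1. *If there is an assisted $\varepsilon$-extraction of $S'$ from $S$, then $\delta(S',S)\le(n+1)\varepsilon$.*
2. *If $\delta(S',S)<\varepsilon$, then there is an assisted $2\varepsilon$-extraction of $S'$ from $S$.*
3. *$S'\trianglerighteq S$ if and only if there is an assisted $0$-extraction of $S'$ from $S$.*

*Proof.* **Item 1.** We may assume that $\omega$ is pure, by giving a purifying system to party 1 and letting $\Lambda_1$ discard it. This does not increase the errors. Put $\xi=\psi\otimes\omega$, and let $V_i:\mathcal H_i\otimes\mathcal R_i\to\mathcal H_i'\otimes\mathcal G_i$ be Stinespring isometries of the $\Lambda_i$. After enlarging $\mathcal G_1$, Uhlmann's theorem gives an isometry $\Phi$ with
$$\Big\|\Phi\psi'-\Big(\bigotimes_iV_i\Big)\xi\Big\|\le\varepsilon .$$

Fix $i$ and $x$. The vectors $\Sigma_i'^{\,x}V_i\xi$ and $\Sigma_i^x\xi$ purify the two states compared by $\beta_{\varrho_i\otimes\omega_i}$. Their purifying systems are $\mathcal E_i'\otimes\mathcal G_i$ and $\mathcal E_i\otimes\mathcal R_i$, and both hold $|x\rangle$ in the register $\mathbb C^{X_i}$. Enlarge $\mathcal R_i$, apply Uhlmann's theorem for each $x$, and control on that register. This gives one isometry $\hat\Gamma_i:\mathcal E_i'\otimes\mathcal G_i\to\mathcal E_i\otimes\mathcal R_i$ that preserves the register and satisfies
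$$\|(\hat\Gamma_i\Sigma_i'^{\,x}V_i-\Sigma_i^x)\xi\|\le\varepsilon\qquad\text{for all }x\in X_i .$$
Replacing these isometries one party at a time, we obtain
$$\Big\|\Big(\bigotimes_i\hat\Gamma_i\Sigma_i'^{\,x_i}\Big)\Phi\psi'-\Big(\bigotimes_i\Sigma_i^{x_i}\Big)\psi\otimes\omega\Big\|\le(n+1)\varepsilon\qquad\text{for all }x\in X .$$
The differences for distinct $x$ are orthogonal, so the same bound holds in operator norm. Now take $\Gamma_i=\operatorname{tr}_{\mathcal R_i}\circ\hat\Gamma_i$.

**Item 2.** Choose a derivation with error less than $\varepsilon$, and let $\hat\Gamma_i:\mathcal E_i'\otimes\mathcal G_i\to\mathcal E_i\otimes\mathcal R_i$ be Stinespring isometries of the $\Gamma_i$. Put
$$T_i^x=\hat\Gamma_i\Sigma_i'^{\,x},\qquad J_i^x=\Sigma_i^x\otimes\mathbb 1_{\mathcal R_i},\qquad\varphi=\Phi\psi' .$$
Every Stinespring isometry of $\hat S$ is $\hat S$ tensored with a unit vector. So, after enlarging $\mathcal R_1$, there is a unit vector $\omega$ such that $\xi=\psi\otimes\omega$ satisfies
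$$\Big\|\Big(\bigotimes_iT_i^{x_i}\Big)\varphi-\Big(\bigotimes_iJ_i^{x_i}\Big)\xi\Big\|\le\varepsilon\qquad\text{for all }x\in X.\tag{1}$$

Fix an input $o\in X$. Let $D_i$ be a channel that undoes the isometry $T_i^{o_i}$, and put $\Lambda_i=\operatorname{tr}_{\mathcal G_i}\circ D_i\circ J_i^{o_i}$. Apply $\bigotimes_i(\operatorname{tr}_{\mathcal G_i}\circ D_i)$ to (1) at the input $o$, and discard $\mathcal H_0$. This shows that the state error is at most $\varepsilon$.

Now fix $i$ and $x\in X_i$. Let $M$ and $M'$ be the channels that measure $E_i^x$ and $E_i'^{\,x}$. Put $\xi^\circ=(\bigotimes_{j\ne i}J_j^{o_j})\xi$ and $\varphi^\circ=(\bigotimes_{j\ne i}T_j^{o_j})\varphi$. Use (1) at the input obtained from $o$ by replacing $o_i$ with $x$, and discard $\mathcal E_i\otimes\mathcal R_i$. This gives
$$\beta\big(M\operatorname{tr}_{\mathcal R_i}\xi^\circ,\ M'\operatorname{tr}_{\mathcal G_i}\varphi^\circ\big)\le\varepsilon .$$
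Use (1) at $o$ instead, and apply $M'\circ\operatorname{tr}_{\mathcal G_i}\circ D_i$. This gives
$$\beta\big(M'\Lambda_i\xi^\circ,\ M'\operatorname{tr}_{\mathcal G_i}\varphi^\circ\big)\le\varepsilon .$$
Since $\xi^\circ$ purifies $\varrho_i\otimes\omega_i$, the measurement error is at most $2\varepsilon$.

**Item 3.** Run both constructions with $\varepsilon=0$. For an exact derivation, (1) holds with $\varepsilon=0$. ∎

## 2 The Classification of Rigid Behaviours

### 2.1 Tight Measurements

Let $\tilde{\mathcal H}_i=\bigoplus_{k\in K_i}\tilde{\mathcal H}_{i,k}$ and $\mathcal A_i=\bigoplus_{k\in K_i}\operatorname{End}(\tilde{\mathcal H}_{i,k})$. Let $\Delta_i$ be the pinching of $\operatorname{End}(\tilde{\mathcal H}_i)$ onto $\mathcal A_i$. A family of POVMs $\tilde E_i$ in $\mathcal A_i$ is called *tight* if the identity is the only ucp map $\mathcal A_i\to\mathcal A_i$ that fixes all its effects.

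We need Hamana's theorem on injective envelopes ([Ham79]; see also [Pau02, Chapter 15]) in the following finite-dimensional form.

> *Let $\mathcal V\subseteq\operatorname{End}(\mathcal H)$ be a self-adjoint subspace containing $\mathbb 1$. There are a finite-dimensional $C^*$-algebra $\mathcal A$ and a unital complete order embedding $\Theta:\mathcal A\to\operatorname{End}(\mathcal H)$, with range containing $\mathcal V$, such that the identity is the only ucp map $\mathcal A\to\mathcal A$ fixing $\Theta^{-1}(\mathcal V)$ pointwise.*

Applied to the span of the effects, this shows that every family of POVMs is the image of a tight family under such an embedding.

**Lemma 2.1** (Properties of Tight Families.) *Let $\tilde E_i$ be tight.*

1. *Its effects generate $\mathcal A_i$.*
2. *Let $\Theta:\mathcal A_i\to\operatorname{End}(\tilde{\mathcal H}_i\otimes\mathcal R)$ be ucp, with $\Theta(\tilde E_i^x(y))=\tilde E_i^x(y)\otimes\mathbb 1$ for all $x,y$. Then $\Theta(a)=a\otimes\mathbb 1$ for all $a\in\mathcal A_i$.*

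*Proof.* The trace-preserving conditional expectation onto the generated subalgebra fixes the effects, so it is the identity. This proves item 1.

For item 2, let $\mathbb E$ be the tensor product of $\Delta_i$ with the normalised trace on $\mathcal R$. It is a faithful conditional expectation onto $\mathcal A_i$, and $\mathbb E\circ\Theta=\mathrm{id}$ by tightness. For $d=\Theta(a)-a\otimes\mathbb 1$, the Kadison–Schwarz inequality gives
$$\mathbb E(d^*d)=\mathbb E\big(\Theta(a)^*\Theta(a)\big)-a^*a\le\mathbb E\Theta(a^*a)-a^*a=0 .$$
Hence $d=0$. ∎

**Definition 2.2** (Canonical Strategies.) A strategy $\tilde S=(\tilde\varrho,\tilde E)$ is *canonical* for its behaviour if it is complete and full, every $\tilde E_i$ is tight, and $\tilde\varrho$ belongs to $\mathcal A:=\bigotimes_i\mathcal A_i$. The subspaces $\bigotimes_i\tilde{\mathcal H}_{i,k_i}$, for $k\in\prod_iK_i$, are its *blocks*.

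### 2.2 The Classification

Given $P\in\mathcal Q$, let $\mathcal F$ be the smallest face of $\mathcal Q$ containing $P$. It consists of those $P'\in\mathcal Q$ for which $P=sP'+(1-s)P''$ with $0<s<1$ and $P''\in\mathcal Q$.

**Theorem 2.3** (Classification of Rigid Behaviours.) *For $P\in\mathcal Q$, the following are equivalent.*

1. *$P$ is rigid.*
2. *There is a strategy $S'$ such that $S\to S'$ for every strategy $S$ with behaviour $P$.*
3. *$P$ has a canonical strategy $\tilde S$.*

*In that case, the following hold as well.*

- *(a) $S\to\tilde S$ for every $S$ with behaviour $P$, and $\tilde S$ is unique up to local unitaries.*
- *(b) $\tilde\varrho=\sum_{k\in K}p_k\tilde\psi_k$, where all $p_k>0$ and the $\tilde\psi_k$ are pure states in distinct blocks.*
- *(c) $\mathcal F$ is a simplex whose vertices are the behaviours $P_k$ of the strategies $(\tilde\psi_k,\tilde E)$. Every point of $\mathcal F$ is rigid.*

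**Remark 2.4** (Interpretation.) Taking Stinespring isometries $W_i$ of the channels in (a), we find that every strategy with behaviour $P$ satisfies
$$\Big(\bigotimes_iW_i\Big)\psi=\sum_{k\in K}\sqrt{p_k}\;\tilde\psi_k\otimes\psi_k^{\rm res}$$
for orthonormal vectors $\psi_k^{\rm res}$. On the local supports, the $W_i$ pull $\tilde E$ back to $E$. Thus rigidity is self-testing of a finite ensemble of pure strategies. In the canonical dilation, the acausal side-information is just a copy of the label $k$.

*Proof.* The implication 3 ⇒ 1 is trivial, and 2 ⇒ 1 follows from Theorem 1.4. We prove 1 ⇒ 3, and then (a)–(c). Item (a) gives 3 ⇒ 2.

**Step 1: A canonical strategy exists.** Let $S$ be complete. Whenever $S\to S'$, we have $S'\trianglerighteq S$, so $S'$ is complete too. We may therefore assume that $S$ is full.

Choose tight families $\tilde E_i$ and embeddings $\Theta_i$ with $\Theta_i(\tilde E_i)=E_i$. Let $\Lambda_i$ be the channel with adjoint $\Theta_i\circ\Delta_i$, and put $\tilde\varrho=(\bigotimes_i\Lambda_i)(\varrho)$. Then $\tilde\varrho\in\mathcal A$. Also $S\to\tilde S:=(\tilde\varrho,\tilde E)$, so $\tilde S$ is complete. For nonzero positive $a\in\mathcal A_i$ we have $\operatorname{tr}(\tilde\varrho_ia)=\operatorname{tr}(\varrho_i\Theta_i(a))>0$. Hence $\tilde S$ is full.

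From now on $\tilde S$ is any canonical strategy, and $P_\tau$ denotes the behaviour of $(\tau,\tilde E)$.

**Step 2: $\tilde\varrho$ is the only state $\tau\in\mathcal A$ with $P_\tau=P$.** Given such a $\tau$, put $\tau'=(\tau+\tilde\varrho)/2$. The strategy $(\tau',\tilde E)$ is full and has behaviour $P$. By Theorem 1.4, there is an assisted $0$-extraction of $\tilde S$ from it.

Shrink each $\mathcal R_i$ to $\operatorname{supp}\omega_i$. Then $\Lambda_i^*(\tilde E_i^x(y))=\tilde E_i^x(y)\otimes\mathbb 1$, so Lemma 2.1 gives $\Lambda_i^*(a)=a\otimes\mathbb 1$ for all $a\in\mathcal A_i$. Hence $\operatorname{tr}(\tilde\varrho a)=\operatorname{tr}(\tau'a)$ for all $a\in\mathcal A$. Thus $\tau'=\tilde\varrho$, and so $\tau=\tilde\varrho$.

**Step 3: Assistance can be removed.** Let $S$ have behaviour $P$, and take an assisted $0$-extraction of $\tilde S$ from $S$. Put
$$\Lambda_i'=\Delta_i\circ\Lambda_i(\,\cdot\otimes\omega_i).$$
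These channels still pull $\tilde E_i$ back to $E_i$ on $\operatorname{supp}\varrho_i$. So $(\bigotimes_i\Lambda_i')(\varrho)$ is a state in $\mathcal A$ with behaviour $P$, and it equals $\tilde\varrho$ by Step 2. Thus $S\to\tilde S$, by channels with outputs in $\mathcal A_i$.

If $\tilde S'$ is also canonical, we obtain ucp maps $\mathcal A_i\to\mathcal A_i'$ and $\mathcal A_i'\to\mathcal A_i$ that exchange the two families of effects. By tightness they are mutually inverse, and therefore they are $*$-isomorphisms. Both algebras act without multiplicity, so these isomorphisms are implemented by unitaries. The states then agree by Step 2. This proves (a).

**Step 4: The face.** We prove three claims.

- (F1) If $S'$ has behaviour in $\mathcal F$, then $S'\to(\tau,\tilde E)$ for some state $\tau\in\mathcal A$.
- (F2) A state $\tau\in\mathcal A$ has $P_\tau\in\mathcal F$ if and only if $\operatorname{supp}\tau\subseteq\operatorname{supp}\tilde\varrho$.
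- (F3) In that case, $\tau$ is the only state in $\mathcal A$ with behaviour $P_\tau$.

For (F1), write $P=sP'+(1-s)P''$, where $P'$ is the behaviour of $S'$. Choose a strategy $S''$ for $P''$. On the spaces $\mathcal H_i'\oplus\mathcal H_i''$, the state $s\varrho'\oplus(1-s)\varrho''$ and the POVMs $E_i'\oplus E_i''$ have behaviour $P$. Apply Step 3 to this strategy, and restrict the channels to $\mathcal H_i'$.

For (F2), suppose that $P=sP_\tau+(1-s)P''$. By (F1), $P''=P_{\tau''}$ for some state $\tau''\in\mathcal A$. Step 2 gives $\tilde\varrho=s\tau+(1-s)\tau''$, which implies the inclusion of supports. Conversely, the inclusion gives $s\tau\le\tilde\varrho$ for small $s>0$, and hence $P_\tau\in\mathcal F$.

For (F3), suppose that $P_{\tau'}=P_\tau$ for a state $\tau'\in\mathcal A$. For small $s>0$, the operator $\tilde\varrho+s(\tau'-\tau)$ is a state in $\mathcal A$ with behaviour $P$. By Step 2, $\tau'=\tau$.

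**Step 5: Each block carries at most one pure state.** Let $\mathsf T$ denote transposition in a product basis adapted to the blocks. The strategy $(\tilde\varrho^{\mathsf T},\tilde E^{\mathsf T})$ is full and has behaviour $P$. Step 3 gives a channel $\Lambda=\bigotimes_i\Lambda_i$, with outputs in $\mathcal A$, such that $\Lambda_i^*(\tilde E_i^x(y))=\tilde E_i^x(y)^{\mathsf T}$.

Let $\mathcal L$ be the intersection of $\operatorname{supp}\tilde\varrho$ with one block. Every state $\tau$ on $\mathcal L$ belongs to $\mathcal A$, and $\Lambda(\tau^{\mathsf T})$ has behaviour $P_\tau$. By (F3),
$$\Lambda(\tau^{\mathsf T})=\tau .$$
So transposition is completely positive on $\operatorname{End}(\mathcal L)^{\mathsf T}$, which forces $\dim\mathcal L\le1$. Since $\tilde\varrho$ is block-diagonal, this proves (b).

The states in $\mathcal A$ supported in $\operatorname{supp}\tilde\varrho$ are now exactly the mixtures of the $\tilde\psi_k$. By (F1)–(F3), the map $\tau\mapsto P_\tau$ is an affine bijection from this simplex onto $\mathcal F$. By (F1) and (F3), every point of $\mathcal F$ satisfies condition 2. This proves (c). ∎

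### 2.3 Two Examples

**Example 2.5** (Rigidity without Extremality.) Let $n\ge2$, and let $P_1,\dots,P_m$ be rigid behaviours in one scenario. Fix positive weights $p_k$. Define $P$ by choosing $k$ with probability $p_k$, running $P_k$, and letting every party append $k$ to its output. We claim that $P$ is rigid.

Take a full strategy for $P$, and put $F_i^x(k)=\sum_yE_i^x(k,y)$. For $i\ne j$ and $k\ne k'$, the positive operator $F_i^x(k)F_j^{x'}(k')$ has expectation zero, so it annihilates $\psi$. Hence $F_i^x(k)\psi=F_j^{x'}(k)\psi$. By fullness, $F_i^x(k)=:F_i(k)$ does not depend on $x$, and $F_i(k)F_i(k')=0$ for $k\neq k'$.

So $F_i$ is a projective measurement, and it commutes with all effects of party $i$. Each party can measure $F_i$ and then extract the canonical strategy of $P_k$. This verifies condition 2 of Theorem 2.3.

The CHSH-behaviour is rigid [HL21, Corollary 5.2.20]. Taking it for both $P_1$ and $P_2$ gives a nonlocal behaviour that is rigid and not extremal. By Theorem 3.1 below and the discussion preceding it, every complete dilation of this behaviour has acausal side-information. This answers [HL21, Open Problem 5.2.23] affirmatively.

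**Example 2.6** (The Geometry Alone is Not Enough.) Condition (c) does not imply rigidity, even when the vertices are deterministic. We use the states of Bennett's protocol [Ben92]. Let
$$\varrho=\tfrac12|0\rangle\langle0|\otimes|0\rangle\langle0|+\tfrac12|+\rangle\langle+|\otimes|1\rangle\langle1| .$$
Party 1 measures $\sigma_z$ or $\sigma_x$. Party 2 has a single input and measures $\sigma_z$.

Since party 2 has a single input, $\mathcal Q$ is the local polytope. Exactly four deterministic behaviours are compatible with the zeros of $P$. They are affinely independent, and each has weight $1/4$ in $P$. So $\mathcal F$ is a simplex. Each of its points is a mixture of these four behaviours, and the vertices are rigid because their full strategies have scalar effects.

Suppose that $P$ were rigid. Each $P_k$ is deterministic, so every vector in the local support of $\tilde\psi_k$ is a common eigenvector of that party's effects. By Lemma 2.1(1) and fullness, all the spaces $\tilde{\mathcal H}_{1,k}$ are one-dimensional, so $\mathcal A_1$ is commutative. By (a), pulling back its minimal projections gives a joint measurement of $\sigma_z$ and $\sigma_x$. This is impossible.

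## 3 The Bridge to Quantum Self-Testing

### 3.1 Acausal Rigidity

Call $P$ *acausally rigid* if it has a pure complete strategy. The dilation of such a strategy is complete and has no acausal side-information. Conversely, a behaviour with a complete dilation of that kind is extremal [HL21, Propositions 5.3.2 and 5.3.4, and Remark 5.3.3]. The next theorem therefore shows that acausal rigidity is exactly the operational condition in [HL21, Conjecture 5.2.22].

**Theorem 3.1** (Acausal Rigidity.) *For $P\in\mathcal Q$, the following are equivalent.*

1. *$P$ is acausally rigid.*
2. *$P$ is rigid and extremal in $\mathcal Q$.*
3. *There is a pure full strategy $S'$ such that every full strategy $S$ with behaviour $P$ satisfies $S\cong S'\otimes\psi^{\rm res}$ for some $\psi^{\rm res}$.*

*In that case $S'$ is canonical, and the effects of each party act irreducibly.*

*Proof.* Assume item 1. Then there is an assisted $0$-extraction of a pure strategy from the canonical strategy $\tilde S$. As the target is pure, each $\tilde\psi_k\otimes\omega$ is mapped to the same state. Hence every $P_k$ equals $P$, and item 2 follows from Theorem 2.3(c).

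Assume item 2. Then $|K|=1$, so $\tilde S$ is pure. Item 3 follows from Theorem 2.3(a) and Lemma 1.3. Item 3 implies item 1, by Lemma 1.3 and Theorem 1.4.

Finally, $\tilde S$ is full and its state lies in one block. So $\mathcal A_i=\operatorname{End}(\tilde{\mathcal H}_i)$, and the effects act irreducibly by Lemma 2.1. In the relation $\tilde S\cong S'\otimes\psi^{\rm res}$, every $\mathcal R_i$ must then be one-dimensional. Thus $S'$ is canonical. ∎

In particular, acausal rigidity always provides a simple representative, because the canonical strategy is obtained from every full strategy by locally discarding a residual state. The remaining issue is that it need not be projective.

### 3.2 Conventional Self-Testing

We recall the definition used in [HL21]. A projective strategy $S=(\varrho,\Pi)$ is *reducible* to a pure projective strategy $S'=(\psi',\Pi')$ if there are isometries $W_i:\mathcal H_i\to\mathcal H_i'\otimes\mathcal R_i$ and a unit vector $\psi^{\rm res}$ with
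$$\Big(\bigotimes_iW_i\Pi_i^{x_i}(y_i)\Big)\psi=\Big(\bigotimes_i\Pi_i'^{\,x_i}(y_i)\Big)\psi'\otimes\psi^{\rm res}\qquad\text{for all }x,y.$$
The behaviour $P$ *self-tests* $S'$ if every projective strategy with behaviour $P$ is reducible to $S'$. No rank condition is imposed.

Put $\mathcal L_i=\operatorname{supp}\varrho_i$. Summing over the outputs of all parties, or of all but one, shows that reducibility is equivalent to
$$\Big(\bigotimes_iW_i\Big)\psi=\psi'\otimes\psi^{\rm res},\qquad W_i\Pi_i^x(y)v=\big(\Pi_i'^{\,x}(y)\otimes\mathbb 1\big)W_iv\quad\text{for all }v\in\mathcal L_i.\tag{2}$$

**Theorem 3.2** (Self-Testing versus Rigidity.) *A behaviour $P\in\mathcal Q$ self-tests some pure projective strategy if and only if*

1. *$P$ is acausally rigid, and*
2. *each party $i$ has at most one input $x$ for which the canonical POVM $\tilde E_i^x$ is not projective.*

*In that case, the restriction of every self-tested strategy is canonical.*

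*Proof.* Suppose that $P$ self-tests $S'$, and put $\mathcal L_i'=\operatorname{supp}\varrho_i'$. By Naimark's theorem, every full strategy with behaviour $P$ is the restriction of a projective strategy $S$. By (2), $W_i$ maps $\mathcal L_i$ unitarily onto $\mathcal L_i'\otimes\operatorname{supp}\varrho_i^{\rm res}$. It carries the compression of $\Pi_i^x(y)$ to the compression of $\Pi_i'^{\,x}(y)$, tensored with $\mathbb 1$. So the restriction of $S'$ satisfies item 3 of Theorem 3.1. This proves condition 1 and the last assertion.

Now suppose that $\tilde E_i^x$ and $\tilde E_i^{x'}$ are both non-projective, with $x\ne x'$. Dilate all canonical POVMs to projective measurements, using the space $\tilde{\mathcal H}_i\oplus\mathcal K$ for party $i$. Choose effects $e=\tilde E_i^x(y)$ and $e'=\tilde E_i^{x'}(y')$ that are not projections. Let $B,B':\tilde{\mathcal H}_i\to\mathcal K$ be the off-diagonal corners of their dilations. Then $B^*B=e-e^2\ne0$, and likewise $B'\neq0$.

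For a unitary $u$ on $\mathcal K$, conjugate the dilation of the measurement $x'$, and no other, by $\mathbb 1\oplus u$. This gives a projective strategy $S_u$ with restriction $\tilde S$. In this strategy,
$$\big\langle\Pi_i^x(y)v,\ \Pi_i^{x'}(y')v'\big\rangle=\big\langle v,(ee'+B^*uB')v'\big\rangle\qquad\text{for }v,v'\in\tilde{\mathcal H}_i.\tag{3}$$

Reduce $S_u$ to $S'$. By irreducibility and Schur's lemma, the restriction of $W_i$ to $\tilde{\mathcal H}_i$ has the form $v\mapsto W^\circ v\otimes r_u$. Here $r_u$ is a unit vector, and $W^\circ:\tilde{\mathcal H}_i\to\mathcal L_i'$ is a unitary that does not depend on $u$. By (2), the left side of (3) equals
$$\big\langle\Pi_i'^{\,x}(y)W^\circ v,\ \Pi_i'^{\,x'}(y')W^\circ v'\big\rangle,$$
which does not depend on $u$. But $B^*uB'\ne0$ for some $u$, and replacing $u$ by $-u$ changes its sign. This contradiction proves condition 2.

Conversely, assume conditions 1 and 2. For each $i$, choose an input $o_i$ such that $\tilde E_i^x$ is projective for all $x\ne o_i$, and fix an output $y_0\in Y_i$. Put $\mathcal H_i'=\tilde{\mathcal H}_i\otimes\mathbb C^{Y_i}$ and
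$$N_iv=\sum_y\tilde E_i^{o_i}(y)^{1/2}v\otimes|y\rangle .$$
Define $S'$ by $\psi'=(\bigotimes_iN_i)\tilde\psi$ and
$$\Pi_i'^{\,o_i}(y)=\mathbb 1\otimes|y\rangle\langle y|,\qquad\Pi_i'^{\,x}(y)=N_i\tilde E_i^x(y)N_i^*+\delta_{y,y_0}(\mathbb 1-N_iN_i^*)\quad\text{for }x\ne o_i.$$

Let $S$ be projective with behaviour $P$. Theorem 3.1 gives unitaries $U_i:\mathcal L_i\to\tilde{\mathcal H}_i\otimes\mathcal R_i$ for its restriction. Set
$$W_i\,\Pi_i^{o_i}(y)v=\big(\Pi_i'^{\,o_i}(y)N_i\otimes\mathbb 1\big)U_iv\qquad\text{for }v\in\mathcal L_i,\ y\in Y_i.$$
The two families of vectors have the same inner products. So this defines an isometry on a subspace containing $\mathcal L_i$, and it extends to $\mathcal H_i$ once $\mathcal R_i$ is enlarged. On $\mathcal L_i$ it equals $(N_i\otimes\mathbb 1)U_i$.

For $x\ne o_i$, the compression of $\Pi_i^x(y)$ to $\mathcal L_i$ is a projection, so $\Pi_i^x(y)$ preserves $\mathcal L_i$. Since $\Pi_i'^{\,x}(y)N_i=N_i\tilde E_i^x(y)$, condition (2) holds for all inputs. ∎

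**Corollary 3.3** (The Full-Rank Case.) *If $P$ has a full projective strategy, then $P$ self-tests some strategy if and only if it is acausally rigid.*

*Proof.* Under acausal rigidity, the given strategy is $\cong\tilde S\otimes\psi^{\rm res}$, so $\tilde S$ is projective. Now apply Theorem 3.2. ∎

The discussion leading to Conjecture 5.2.22 in [HL21] supposes that the full-rank condition can always be met. Corollary 3.3 proves the conjecture whenever it can. The conjecture as stated has no such hypothesis, and it is false.

**Example 3.4** (Acausal Rigidity without Self-Testing.) Start from the optimal CHSH strategy on $\phi=(|00\rangle+|11\rangle)/\sqrt2$, with party 1 measuring $\sigma_z$ and $\sigma_x$. For $y=0,1,2$, let $t_y$ be the projection onto $(\cos\frac{2\pi y}3,\sin\frac{2\pi y}3)$. Give party 2 two more inputs, with POVMs
$$\big(\tfrac23t_y\big)_y\qquad\text{and}\qquad\big(\tfrac23(\mathbb 1-t_y)\big)_y .$$
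Call this strategy $S'$, and call its behaviour $P$.

Let $S$ be a full strategy with behaviour $P$. The CHSH-behaviour self-tests its usual strategy [MYS12, BCK+25]. By Theorems 3.1 and 3.2, we may assume that $\psi=\phi\otimes\psi^{\rm res}$ and that the CHSH measurements are the usual ones.

Let $F$ be the POVM of party 2 for the first new input. Since $\mathbb 1-t_y$ is a combination of $\mathbb 1$, $\sigma_z$ and $\sigma_x$, the behaviour determines
$$\big\langle\psi,\big((\mathbb 1-t_y)\otimes F(y)\big)\psi\big\rangle=\tfrac12\operatorname{tr}\big[\big((\mathbb 1-t_y)\otimes\varrho_2^{\rm res}\big)F(y)\big]=0 .$$
As $\varrho_2^{\rm res}$ is invertible, $F(y)=t_y\otimes M_y$ for some operators $M_y$. The $t_y$ are linearly independent and $\sum_yF(y)=\mathbb 1$, so $M_y=\frac23\mathbb 1$. The same argument applies to the second new input.

Thus $S\cong S'\otimes\psi^{\rm res}$, and $P$ is acausally rigid with canonical strategy $S'$. Party 2 has two non-projective canonical measurements. By Theorem 3.2, $P$ self-tests no strategy.

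**Example 3.5** (A Class with No Simple Representative.) Without rigidity, simple representatives need not exist. Recall that *local derivability* means derivability by separate channels on $\mathcal H_0,\mathcal E_1,\dots,\mathcal E_n$. We use an identity from the example of Nakayama and Hashimoto [NH50]:
$$(1+t)(1+t^2+t^4)=(1+t+t^2)(1+t^3).$$

For a sum $f$ of monomials, let $\alpha_f$ be a bipartite pure state whose Schmidt weights are proportional to the values of these monomials at $t=\frac12$. Let $S(f,g)$ be the strategy with one input per party and state
$$\big(|00\rangle\otimes\alpha_f+|11\rangle\otimes\alpha_g\big)/\sqrt2,$$
in which both parties measure their qubit. Put
$$S_1=S(1+t,\ 1+t^3),\qquad S_2=S(1+t+t^2,\ 1+t^2+t^4).$$
By the identity, $S_1\otimes\alpha_{1+t+t^2}$ and $S_2\otimes\alpha_{1+t}$ agree up to local unitaries. By Theorem 1.4, $S_1$ and $S_2$ are $\trianglerighteq$-equivalent.

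Suppose that one causal Stinespring dilation is locally derivable from both. Let $\chi_k$ be its marginal on $\mathcal E_1$, given the output $k$. Purify a local derivation from $S(f,g)$ and condition on the output. This shows that the marginals of $\alpha_f$ and $\alpha_g$ have the nonzero spectra of $\chi_0\otimes\zeta$ and $\chi_1\otimes\zeta$, for a single state $\zeta$.

For $S_1$, the two spectra have length $2$ and are different. So $\zeta$ is pure and $\chi_0$ has rank $2$. For $S_2$, the rank of $\chi_0$ must divide $3$, which is a contradiction. Hence [HL21, Open Problem 5.2.21] has a negative answer.

## 4 The Robust Bridge

Throughout this section, $P$ is rigid with canonical strategy $\tilde S$. The strategy $S$ belongs to the same scenario, but its dimension and behaviour are arbitrary. Put $\delta(S)=\delta(\tilde S,S)$. Let $\eta(S)$ be the infimum of those $\varepsilon$ for which there is an *unassisted* $\varepsilon$-extraction of $\tilde S$ from $S$.

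### 4.1 Removing Assistance

Step 3 in the proof of Theorem 2.3 relied on exact uniqueness of $\tilde\varrho$. To obtain a linear bound, we replace it by a stability statement in which only one party measures. For a state $\tau\in\mathcal A$, put
$$\tau^{i,x}(y)=\operatorname{tr}_i\big[\tilde E_i^x(y)\tau\big],\qquad\tau^{i,x}=\sum_y|y\rangle\langle y|\otimes\tau^{i,x}(y).$$

**Lemma 4.1** (Stability under Steering.) *There is a constant $\kappa\ge1$, depending only on $P$, such that for every party $i$ and every state $\tau\in\mathcal A$,*
$$\beta(\tau,\tilde\varrho)\le\kappa\max_{x\in X_i}\beta\big(\tau^{i,x},\tilde\varrho^{\,i,x}\big).$$

*Proof.* Fix $i$, and call the maximum $\varepsilon$. Let $N^x(y)$ be the projection onto the kernel of $\tilde\varrho^{\,i,x}(y)$, and put
$$Z=\sum_{x,y}\tilde E_i^x(y)\otimes N^x(y)\in\mathcal A .$$
Then $Z\ge0$ and $\operatorname{tr}(Z\tilde\varrho)=0$. The projection $\sum_y|y\rangle\langle y|\otimes N^x(y)$ annihilates $\tilde\varrho^{\,i,x}$, so
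$$\operatorname{tr}(Z\tau)\le|X_i|\,\varepsilon^2 .$$

We claim that $\ker Z\subseteq\operatorname{supp}\tilde\varrho$. Let $\sigma\in\mathcal A$ be the normalised projection onto $\ker Z$. Each $\sigma^{i,x}(y)$ is supported in $\operatorname{supp}\tilde\varrho^{\,i,x}(y)$. So for small $s>0$, the operators
$$\alpha^x(y)=\frac{\tilde\varrho^{\,i,x}(y)-s\,\sigma^{i,x}(y)}{1-s}$$
are positive, and $\alpha=\sum_y\alpha^x(y)$ is a state that does not depend on $x$.

Every decomposition of a state into positive operators is produced by some POVM on a purifying system [HJW93]. Give party $i$ a system purifying $\alpha$, together with such POVMs, and let each other party $j$ measure $\tilde E_j$. The resulting behaviour $P''\in\mathcal Q$ satisfies $P=sP_\sigma+(1-s)P''$. Thus $P_\sigma\in\mathcal F$, and the claim follows from (F2).

Let $Q$ be the projection onto $\operatorname{supp}\tilde\varrho$. By the claim, $Z\ge\gamma(\mathbb 1-Q)$ for some $\gamma>0$. Therefore
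$$\lambda:=\operatorname{tr}\big[(\mathbb 1-Q)\tau\big]\le|X_i|\,\varepsilon^2/\gamma .$$
If $\lambda\ge\frac12$, then $\varepsilon$ is bounded below by a constant, and the conclusion follows from $\beta\le\sqrt2$.

Otherwise, put $\tau'=Q\tau Q/(1-\lambda)$. Then $\beta(\tau,\tau')\le\sqrt{2\lambda}$, and $\tau'=\sum_kq_k\tilde\psi_k$ for a probability vector $q$, by Theorem 2.3(b). For every $x\in X$,
$$\|P_{\tau'}^x-P^x\|_1\le2\big(\varepsilon+\sqrt{2\lambda}\big).$$
The $P_k$ are affinely independent, so $\|q-p\|_2\le c\,(\varepsilon+\sqrt{2\lambda})$ for a constant $c$ depending only on $P$. Finally,
$$\beta(\tau',\tilde\varrho)=\|\sqrt q-\sqrt p\|_2\le\frac{\|q-p\|_2}{\min_k\sqrt{p_k}} .$$
The triangle inequality and the bound on $\lambda$ complete the proof. ∎

**Theorem 4.2** (Robust Classification.) *Let $P$ be rigid, and let $\kappa$ be as in Lemma 4.1. Then every strategy $S$ satisfies*
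$$\frac{\delta(S)}{n+1}\ \le\ \eta(S)\ \le\ 2(3\kappa)^{n-1}\,\delta(S).$$

*Proof.* The first inequality is Theorem 1.4(1). For the second, by Theorem 1.4(2) it suffices to turn an assisted $\varepsilon$-extraction into an unassisted $(3\kappa)^{n-1}\varepsilon$-extraction.

Composing with $\Delta_i$ does not increase the errors, so we may assume that $\Lambda_i$ has outputs in $\mathcal A_i$. For $0\le m\le n-1$, put
$$\omega^{(m)}=\omega_1\otimes\dots\otimes\omega_m\otimes\omega_{m+1,\dots,n},\qquad\tau_m=\Big(\bigotimes_i\Lambda_i\Big)\big(\varrho\otimes\omega^{(m)}\big),$$
where the subscripts on $\omega$ denote marginals. Let $d_m=\beta(\tau_m,\tilde\varrho)$. Then $d_0\le\varepsilon$.

Fix $m\ge1$ and $x\in X_m$. Both $\varrho\otimes\omega^{(m-1)}$ and $\varrho\otimes\omega^{(m)}$ extend $\varrho_m\otimes\omega_m$. So each of $\tau_{m-1}^{m,x}$ and $\tau_m^{m,x}$ is within $\varepsilon$ of the state obtained when party $m$ instead discards $\mathcal R_m$ and measures $E_m^x$.

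That state is the same in the two cases, because $\omega^{(m-1)}$ and $\omega^{(m)}$ agree once $\mathcal R_m$ is discarded. Hence $\beta(\tau_m^{m,x},\tau_{m-1}^{m,x})\le2\varepsilon$. Lemma 4.1 and monotonicity now give
$$d_m\le\kappa\,(2\varepsilon+d_{m-1}).$$
By induction, $d_{n-1}\le(3\kappa)^{n-1}\varepsilon$.

The state $\omega^{(n-1)}$ is a product. So the channels $\Lambda_i(\,\cdot\otimes\omega_i)$ map $\varrho$ to $\tau_{n-1}$ without assistance. Their measurement errors are at most $\varepsilon$, by the extension property of $\beta_{\varrho_i\otimes\omega_i}$. ∎

### 4.2 The Conventional Error

Suppose now that $\tilde S=(\tilde\psi,\tilde\Pi)$ is pure and projective. By Theorem 3.2, this covers every self-test to which the main theorem of [HL21] applies. The usual self-testing error [MYS12] is
$$r(S)=\inf_{W_i,\,\psi^{\rm res}}\ \max_{x,y}\ \Big\|\Big(\bigotimes_iW_iE_i^{x_i}(y_i)\Big)\psi-\Big(\bigotimes_i\tilde\Pi_i^{x_i}(y_i)\Big)\tilde\psi\otimes\psi^{\rm res}\Big\| .$$

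**Theorem 4.3** (Robust Self-Testing versus Robust Rigidity.) *Let $P$ be rigid, with a pure and projective canonical strategy.*

1. *There is a constant $C$, depending only on $P$, such that $r(S)\le C\,\delta(S)$ for every strategy $S$.*
2. *For every projective strategy $S$, we have $\delta(S)\le2(n+1)|Y|^{3/2}\,r(S)$.*

**Remark 4.4** (On Input-Dependent Isometries.) A derivation may use isometries that depend on the local input, and it may use an entangled auxiliary state. In [HL21, Remark 5.2.25 and Section 5.4], the first freedom is singled out as a possible source of new robustness behaviour. For a fixed $P$ as above and projective strategies, Theorem 4.3 shows that the two freedoms together change only a constant factor.

*Proof.* **Item 1.** By Theorem 4.2, it suffices to bound $r(S)$ by a constant multiple of $\eta(S)$. Take an unassisted $\varepsilon$-extraction with Stinespring isometries $W_i$, and put $W=\bigotimes_iW_i$. Uhlmann's theorem gives a vector $\chi=\tilde\psi\otimes\psi^{\rm res}$ with $\|W\psi-\chi\|\le\varepsilon$. Fix $y_0\in Y_i$ for each party, and define POVMs
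$$F_i^x(y)=W_iE_i^x(y)W_i^*+\delta_{y,y_0}(\mathbb 1-W_iW_i^*).$$
They satisfy $F_i^x(y)W_i=W_iE_i^x(y)$.

Fix $i$ and $x$, and omit them from the notation. Let party $i$ measure $F$ or $\tilde\Pi$, and keep the outcome and the systems $\tilde{\mathcal H}_j$ with $j\ne i$. On $W\psi$, the two resulting states are within $\varepsilon$ of each other. On $\chi$, they are therefore within $3\varepsilon$. Let $N(y)$ be the projection onto the kernel of $\operatorname{tr}_i[\tilde\Pi(y)\tilde\psi]$. Then
$$\sum_y\big\|F(y)^{1/2}N(y)\chi\big\|^2\le9\varepsilon^2.\tag{4}$$

Since $\tilde S$ is full, there are operators $O(y)$ on $\bigotimes_{j\ne i}\tilde{\mathcal H}_j$ with $O(y)\tilde\psi=\tilde\Pi(y)\tilde\psi$. Let $L$ bound their norms, over all $i$, $x$ and $y$. By projectivity, $\delta_{y,y'}-O(y)$ annihilates $\tilde\Pi(y')\tilde\psi$. Hence $\delta_{y,y'}-O(y)=(\delta_{y,y'}-O(y))N(y')$, and
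$$\big(F(y)-\tilde\Pi(y)\big)\chi=\sum_{y'}F(y')\big(\delta_{y,y'}-O(y)\big)N(y')\chi .$$
The row operator $(F(y')^{1/2})_{y'}$ has norm $1$. So by (4), this vector has norm at most $3(1+L)\varepsilon$. Replacing the measurements one party at a time gives
$$r(S)\le\big(1+3n(1+L)\big)\varepsilon .$$

**Item 2.** Suppose that $W_i$ and $\chi=\tilde\psi\otimes\psi^{\rm res}$ achieve error $\varepsilon$ in the definition of $r(S)$. Summing over the outputs of all parties, or of all but party $i$, gives
$$\|W\psi-\chi\|\le|Y|\varepsilon,\qquad\big\|\big(W_i\Pi_i^x(y)-\tilde\Pi_i^x(y)W_i\big)\psi\big\|\le2|Y|\varepsilon .$$
Put $\Lambda_i=\operatorname{tr}_{\mathcal R_i}\circ W_i$. Both measurements are projective, so the vectors
$$\sum_y|y\rangle\otimes|y\rangle\otimes W_i\Pi_i^x(y)\psi\qquad\text{and}\qquad\sum_y|y\rangle\otimes|y\rangle\otimes\tilde\Pi_i^x(y)W_i\psi$$
purify the two states compared by $\beta_{\varrho_i}(\Pi_i^x,\Lambda_i^*(\tilde\Pi_i^x))$. Their distance is at most $2|Y|^{3/2}\varepsilon$. Thus $\eta(S)\le2|Y|^{3/2}r(S)$, and Theorem 1.4(1) finishes the proof. ∎

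## 5 Summary and Outlook

For finite-dimensional strategies and classically bound dilations, rigidity is self-testing of a finite ensemble of pure strategies by local channels (Theorem 2.3). The ensemble has one member exactly when the behaviour is extremal (Theorem 3.1). Conventional self-testing then holds exactly when no party has two non-projective canonical measurements (Theorem 3.2). For a rigid behaviour, derivation and extraction are equivalent in the approximate setting as well, with linear loss (Theorems 4.2 and 4.3).

The following problems remain open.

1. What is the classification in infinite dimensions? Our use of the injective envelope and of the gap $\gamma$ relies on finite dimension.
2. How do the best constants in Section 4 depend on $P$ and on $n$? We have not tried to optimise them.
3. Which simplicial faces with rigid vertices consist entirely of rigid behaviours? Examples 2.5 and 2.6 show that some do and some do not.
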